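\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Monotone Line Search That Accelerates\\ Random Direction Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along uniformly random directions, approximately exact line search (AELS) minimizes a smooth, strongly convex function of $n$ variables with condition number $\kappa$ in $O(n\kappa\log(1/\epsilon))$ iterations. We lower this to $O(n\kappa^{2/3}\log^5(2\kappa)\log(1/\epsilon))$ by changing only the line search. Like AELS, our \emph{steered line search} needs no problem constants, evaluates the objective only on the current line, and never increases it. We also prove that every line search satisfying an Armijo condition with a fixed positive constant needs $\Omega(n\kappa)$ iterations. For monotone step size rules with unrestricted access to the objective, we show that $n\sqrt\kappa$ iterations are necessary and, up to logarithms, sufficient to reduce the error by a constant factor. The upper bounds come from a volume expansion argument for a random walk along the level sets of the objective.
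\end{abstract}

\section{Introduction}

We study the problem
\begin{align}
\min_{x\in\R^n} f(x),
\end{align}
where $f$ is $m$-strongly convex, has $L$-Lipschitz gradient, and is accessed through its values. Write $\kappa=L/m$. Algorithm~\ref{alg:rds} is one of the simplest methods for this problem.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$k=0,1,2,\dots$}{
draw $v_k$ uniformly from the unit sphere\;
$u_k\gets v_k$ if $v_k^T\nabla f(x_k)\le0$, and $u_k\gets -v_k$ otherwise\;
choose $t_k\ge0$ by a line search, and set $x_{k+1}\gets x_k+t_ku_k$\;
}
\caption{Random Direction Search}
\label{alg:rds}
\end{algorithm}

Fridovich-Keil and Recht \cite{aels} analyze this method with their approximately exact line search (AELS). They assume, as we do, that the sign needed to orient $v_k$ is available. The random direction part of their main theorem states that, for AELS with ratio $\beta\in(0,1)$,
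\begin{align}
\label{eq:aels}
\E[f(x_k)-f_*]\le\Big(1-\frac{\beta^2}{n}\Big(1-\sqrt{1-1/\kappa}\Big)\Big)^k(f(x_0)-f_*).
\end{align}
Halving the error thus takes order $n\kappa$ iterations. To our knowledge, no line search was known to improve on this order in Algorithm~\ref{alg:rds}.

We give one that does. It achieves
\begin{align*}
\E[f(x_k)-f_*]\le 2\exp\Big(-\frac{ck}{n\kappa^{2/3}\log^5(2\kappa)}\Big)(f(x_0)-f_*)
\end{align*}
for an absolute constant $c>0$, under the same assumptions as \eqref{eq:aels}. The line search is \emph{monotone}, meaning that $f(x_{k+1})\le f(x_k)$ at every step. It does not know $m$ or $L$, and the bound does not depend on the initial step size. No momentum is added to the iterates.

The idea is to avoid the minimizer along the line. In a narrow valley, accurate line searches send the iterate to the floor, where the gradient is small and nearly all descent steps are short. A step to the far end of the segment on which $f$ is at most its current value keeps the iterate on the wall, where longer steps are possible. The line search can then accept only those steps that approach a target point, and it learns the target from the slopes it observes.

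Our improvement concerns random directions; we do not improve the iteration bounds of \cite{aels} for gradient directions. The line search stores one extra vector, uses randomness, and may return $t_k=0$, which counts as an iteration. Our constants are large, and we report no experiments.

\subsection{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:alg} defines the line search. Section~\ref{sec:prelim} collects elementary facts. The upper and lower bounds are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} lists what remains open.

\section{Related work}
\label{sec:related}

\paragraph{Random direction methods}
Stich, M\"uller, and G\"artner \cite{stich} prove a bound of order $n\kappa\log(1/\epsilon)$ for Algorithm~\ref{alg:rds} with exact or sufficiently accurate line search. The same order, up to logarithms, holds for the unaccelerated methods in \cite{ns,stp,golovin}. Nesterov and Spokoiny \cite{ns} obtain $n\sqrt\kappa\log(1/\epsilon)$ using momentum, and acceleration is also possible from comparisons alone \cite{lobanov,richtarik}. These accelerated methods need fewer evaluations than ours, but they move off the sampled lines and are not instances of Algorithm~\ref{alg:rds}.

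\paragraph{Acceleration by step sizes}
Steepest descent with exact line search needs order $\kappa\log(1/\epsilon)$ iterations in the worst case \cite{dgt}. The silver schedule of Altschuler and Parrilo \cite{silver} replaces $\kappa$ by about $\kappa^{0.7864}$, and this exponent is optimal for deterministic predetermined schedules \cite{liuye,jeong}. Random and adaptive step sizes do better \cite{random,adaptive}; the strongly convex bound in \cite{adaptive} is $\kappa^{40/51}$. The best rate we know is $O(k^{-1.3608})$ for convex objectives \cite{unknown}, which under restarts corresponds to about $\kappa^{0.735}$. These results concern exact gradient directions and do not impose monotonicity. Ours concerns random directions and relies on a different mechanism.

\paragraph{Borrowed ideas}
Pairing descent steps with an auxiliary gradient sequence $z_k$ is the linear coupling view of acceleration \cite{coupling}. Nesterov et al.\ \cite{relax} couple the two by enforcing $\nabla f(x_k)^T(x_k-z_k)\le0$ with an additional search toward $z_k$. We cannot search in that direction, and our main technical contribution is to obtain the inequality approximately and on average without doing so. Jumping to the opposite end of a chord is overrelaxation, as used in slice sampling \cite{neal}. Rates proportional to the positive part of a slope appear in nonreversible samplers \cite{zigzag}. Starting from a bounded density is standard for geometric random walks \cite{lovasz}, and our weighting of trajectories resembles Jarzynski's identity \cite{jarzynski}. We remove unknown constants by a grid search and time sharing, in the spirit of \cite{restart,luby}.

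\section{Proposed algorithm}
\label{sec:alg}

For an iterate $x$ and direction $u$, let $h(t)=f(x+tu)$ and let $t_*$ minimize $h$. Write $[y]_+=\max\{y,0\}$. We denote by $\mathrm{AELS}(h,T)$ the line search of \cite{aels} with $\beta=1/\sqrt2$ and initial trial step $T$. If $h'(0)<0$, it returns a step in $[t_*/2,t_*]$ using $O(1+|\log(t_*/T)|)$ evaluations \cite[Invariant 1 and proof of Theorem 2]{aels}. We use nothing else about it.

Algorithm~\ref{alg:step} is the basic step. It estimates the downhill slope $b$ and updates the target $z$. If the slope is large, it descends. Otherwise it either stays in place or aims at a random point between $x$ and the projection of $z$ on the line, and travels about as far toward that point as monotonicity permits.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$x$, $u$, stored target $z$, parameters $\sigma,B,M>0$ and $\alpha\ge0$}
$b\gets[h(0)-h(2\sigma)]_+/(2\sigma)$\;
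$z\gets z+\alpha bu$, and then $s\gets u^T(z-x)$\;
\emph{Steep step:} if $b>B$, set $T\gets\mathrm{AELS}(h,\sigma)$ and \Return $t$ uniform in $[T/2,T]$\;
\emph{Null step:} with probability $1-\min\{1,[bs]_+/M\}$, \Return $0$\;
\emph{Direct step:} draw $t$ uniformly in $[0,s]$; if $h(t)\le h(0)$, \Return $t$\;
\emph{Reflected step:} bisect for the least $j\in\{1,\dots,\lfloor s/\sigma\rfloor\}$ with $h(s-j\sigma)\le h(0)$, and \Return $t$ uniform in $[s-(j+1)\sigma,\,s-j\sigma]$\;
\caption{Steered Step}
\label{alg:step}
\end{algorithm}

To see that the reflected step is well defined, write $\{t\ge0:h(t)\le h(0)\}=[0,\ell]$. The last line is reached only if $b>0$ and the direct step fails, so $2\sigma<\ell<s$. Hence $j$ exists, $\ell-\sigma<s-j\sigma\le\ell$, and the returned step lies in $(0,\ell]$. All four kinds of step are therefore monotone.

\paragraph{Phases}
A phase takes guesses $K\ge2$ for the condition number, $D$ for the error, and $R$ for the distance to the minimizer. With $\Lambda=\log K$, its parameters are
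\begin{gather}
\label{eq:par1}
\sigma=\frac{R}{K\sqrt n},\qquad B=\frac{\omega D}{R\sqrt n},\qquad M=\frac{12\,\omega\sqrt\Lambda\,D}{n},\\
\label{eq:par2}
\omega=K^{1/3}\Lambda^{1/2},\qquad \alpha=\frac{R^2}{100\,\omega^2D},\qquad N=\lceil10^4n\omega^2\rceil .
\end{gather}
The phase first draws $z$ uniformly from the ball of radius $R$ around the current iterate. It then runs $n$ \emph{warm-up} iterations. Each draws $t$ distributed as the norm of an $\mathcal N(0,\sigma^2I_n/n)$ vector, and returns $t$ if $h(t)\le h(0)$ and $0$ otherwise. Finally it runs $N$ iterations with Algorithm~\ref{alg:step}.

\paragraph{Sweeps}
A sweep of level $i\ge1$ starts with one AELS iteration, the \emph{probe}. Its trial step is the output of the previous probe, or an arbitrary $T_0>0$ the first time. Let $\rho$ be the length of the probe step and $\eta$ the decrease it achieves. The sweep then runs one phase with
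\begin{align*}
K=2^i,\qquad D=2^jn\eta,\qquad R=2^l\sqrt n\,\rho
\end{align*}
for each pair of integers with $|j|,|l|\le i$. The number of iterations in the sweep is a deterministic quantity $N_i=O(n\,i^32^{2i/3})$.

\emph{Steered line search} lists all pairs $(i,p)$ of positive integers in order of increasing key $p\,i^2N_i$, breaking ties by $i$, and runs a sweep of level $i$ for each pair. If an iterate is exactly optimal, we regard the method as staying there.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
The minimizer of $f$ is $x_*$, its value is $f_*$, and $\Delta_0=f(x_0)-f_*$. Norms are Euclidean and logarithms are natural. The constants $c$, $C_0$, $K_0$ and those in $O(\cdot)$ are absolute. We write $a=-h'(0)\ge0$ for the true downhill slope, and $\E[Z;A]$ for $\E[Z\one_A]$. We use the standard inequalities
\begin{align}
\label{eq:standard}
\tfrac m2\norm{x-x_*}^2\le f(x)-f_*,\qquad 2m(f(x)-f_*)\le\norm{\nabla f(x)}^2\le2L(f(x)-f_*).
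\end{align}

\subsection{The objective along a line}

\begin{lemma}
\label{lem:line}
We have $a/L\le t_*\le a/m$ and $a-L\sigma\le b\le a$. If $t\in[t_*/4,t_*]$, then
\begin{align*}
\frac{a^2}{5L}\le h(0)-h(t)\le\frac{a^2}{2m}.
\end{align*}
\end{lemma}
\begin{proof}
For $t\ge0$ we have $-a+mt\le h'(t)\le-a+Lt$. This gives the bounds on $t_*$ and $b$, and the upper bound on the decrease. Since $h$ decreases on $[0,t_*]$, we also have $h(t)\le h(a/(4L))\le h(0)-7a^2/(32L)$.
\end{proof}

\subsection{Random directions}

\begin{lemma}
\label{lem:sphere}
Let $v$ be uniform on the unit sphere, let $w$ be a unit vector, and put $Y=n(v^Tw)^2$. Then $\E[vv^T]=I_n/n$ and, for $\Lambda\ge1$,
\begin{align*}
\Prob\big(\tfrac14\le Y\le16\big)\ge\tfrac18,\qquad
\E\Big[\frac{Y}{4\Lambda};\,Y>4\Lambda\Big]\le2e^{-\Lambda},\qquad
\E\big[[\log(1/Y)]_+\big]=O(1).
\end{align*}
\end{lemma}
\begin{proof}
The identity follows from symmetry. Write $Y=n\xi_1^2/\norm\xi^2$ with $\xi$ standard Gaussian. As $Y$ is independent of $\norm\xi$, Jensen's inequality gives $\E Y^j\le\E\xi_1^{2j}$ for all integers $j\ge1$. Thus $\E Y^2\le3$ and $\E e^{Y/4}\le\sqrt2$. The Paley--Zygmund and Markov inequalities give $\Prob(Y\ge1/4)\ge3/16$ and $\Prob(Y>16)\le1/16$. The second bound follows from $y/\Lambda\le e^{y-\Lambda}$ for $y\ge\Lambda\ge1$. The third follows from $[\log(1/Y)]_+\le\norm\xi^2/n+[\log\xi_1^{-2}]_+$.
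\end{proof}

\section{Theoretical results}
\label{sec:results}

\subsection{Steered line search}

Our main result replaces $\kappa$ in \eqref{eq:aels} by $\kappa^{2/3}$, up to logarithms, at no cost in the dimension.

\begin{theorem}
\label{thm:main}
Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient. For every $x_0$ and $T_0>0$, Algorithm~\ref{alg:rds} with steered line search is monotone and satisfies, for all $k\ge0$,
\begin{align*}
\E[f(x_k)-f_*]\le2\exp\Big(-\frac{ck}{n\kappa^{2/3}\log^5(2\kappa)}\Big)\Delta_0 .
\end{align*}
\end{theorem}

The exponent reflects a balance in the slope threshold $B$. Ignoring logarithms, the iterate needs $n\kappa/\omega$ steps to follow the target, while the target needs $n\omega^2$ steps to locate the minimizer. Four of the five logarithms come from the search for $K$, $D$, and $R$.

The gain in iterations is not offset by expensive line searches.

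\begin{theorem}
\label{thm:evals}
In the setting of Theorem~\ref{thm:main}, let $0<\epsilon<\Delta_0$ and $k\ge1$. Among the first $k$ iterations, consider those that begin with error greater than $\epsilon$. The expected number of function evaluations in their line searches is
\begin{align*}
O\Big(k\log(2n\kappa k)+\log\frac{\Delta_0}{\epsilon}+\Big|\log\frac{mT_0^2}{\Delta_0}\Big|\Big).
\end{align*}
\end{theorem}

Up to logarithms, this is $n\kappa^{2/3}$ evaluations in total. The bounds of \cite{aels} give $n\kappa$ for both random directions and finite difference gradients.

\subsection{Limits of monotone line searches}

The next bound applies to every step size rule, even one that knows $f$ completely.

\begin{theorem}
\label{thm:lower}
Let $n\ge6$ and $0<m\le L$. There are an $m$-strongly convex quadratic $f$ with $L$-Lipschitz gradient and a point $x_0\ne x_*$ with the following property. If $c_1\in[0,1)$ and all steps of Algorithm~\ref{alg:rds} satisfy the Armijo condition $f(x_{k+1})\le f(x_k)+c_1t_ku_k^T\nabla f(x_k)$, then
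\begin{align*}
\E[f(x_k)-f_*]\ge\frac{\Delta_0}4\qquad\text{for all }k\le\frac n{12}\max\{\sqrt\kappa,\;c_1\kappa\}.
\end{align*}
\end{theorem}

On a quadratic, every step in $[0,t_*]$ satisfies this condition with $c_1=1/2$. The order $n\kappa$ therefore cannot be improved for AELS, for exact line search, or for Armijo and Wolfe searches with fixed constants. Theorem~\ref{thm:main} separates steered line search from all of them. The case $c_1=0$ covers all monotone rules, and there the bound is tight up to logarithms.

\begin{theorem}
\label{thm:oracle}
For every $m$-strongly convex $f$ with $L$-Lipschitz gradient, there is a monotone step size rule, which may depend on $f$ but not on future directions, for which Algorithm~\ref{alg:rds} satisfies
\begin{align*}
\E[f(x_k)-f_*]\le2\exp\Big(-\frac{ck}{n\sqrt\kappa\log^{3/2}(2\kappa)}\Big)\Delta_0 .
\end{align*}
\end{theorem}

This rule uses $x_*$, so it is not an optimization method. It shows that any polynomial improvement of the $n\sqrt\kappa$ lower bound must use limits on what the line search knows.

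\section{Proofs of theoretical results}
\label{sec:proofs}

We first show that a steered step expands volume at a rate proportional to $\nabla f(x)^T(x-z)$, up to small errors. Since the iterates stay in a bounded set, this quantity cannot be large on average. That is what the target needs in order to approach $x_*$.

\subsection{Volume expansion in one step}

For a fixed unit vector $v$, let $P_v$ be the Markov kernel on states $X=(x,z)$ given by orienting $v$ as in Algorithm~\ref{alg:rds} and applying Algorithm~\ref{alg:step}. For a measure $\mu$, write $(\mu P_v)(A)=\int P_v(X,A)\,\mu(dX)$. The quantities $u$, $a$, and $b$ are functions of $(x,v)$. At a state $(x,z)$ we put $s=u^T(z-x)$, so that
\begin{align}
\label{eq:as}
as=\big(v^T\nabla f(x)\big)\big(v^T(x-z)\big).
\end{align}

\begin{lemma}
\label{lem:kernel}
Let $\lambda\ge5L/B^2$ and $\mu(dx,dz)=e^{-\lambda(f(x)-f_*)}\,dx\,dz$. Then $\mu P_v$ has density at most $q_v$ with respect to $\mu$, where
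\begin{align}
\label{eq:q}
q_v(x,z)=1-\frac{as}M+\frac1{\lambda M}+\frac{3L\sigma|s|}M+\Big[\frac{bs}M-1\Big]_++e^{-\lambda B^2/(5L)}>0 .
\end{align}
\end{lemma}

\begin{proof}
For each $x$, the update of $z$ is a translation, so it preserves $\mu$. The rest of the step fixes $z$ and moves $x$ on a line parallel to $v$. By Fubini's theorem it suffices to treat one $z$ and one such line.

Give the line the coordinate $r=v^T(x-z)$ and let $\varphi(r)$ be the value of $f-f_*$ there. Then $as=r\varphi'(r)$ and $|s|=|r|$. We apply the step to the measure $e^{-\lambda\varphi(r)}dr$ and bound the resulting density at $r$, divided by $e^{-\lambda\varphi(r)}$. Each kind of step makes one contribution. A move from $r'$ to $r$ with transition density $p(r',r)$ contributes
\begin{align*}
\int p(r',r)\,e^{-\lambda(\varphi(r')-\varphi(r))}\,dr',
\end{align*}
and only points with $\varphi(r')\ge\varphi(r)$ occur. By symmetry, assume $r>0$. We may also assume that $r$ is neither a multiple of $\sigma$ nor the minimizer of $\varphi$.

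\emph{Null steps.} The contribution is the probability of staying at $r$. By Lemma~\ref{lem:line}, this is at most
\begin{align*}
1-\frac{[bs]_+}M+\Big[\frac{bs}M-1\Big]_+\le1-\frac{[as]_+}M+\frac{L\sigma|s|}M+\Big[\frac{bs}M-1\Big]_+ .
\end{align*}

\emph{Direct steps.} Direct and reflected steps head downhill toward the coordinate $0$ and do not cross it. If they land at $r$, they start at some $r'>r$ with $\varphi'(r')>0$. From such a point the direct step is attempted with probability at most $r'\varphi'(r')/M$, and the trial point is uniform in $[0,r']$. Hence $p(r',r)\le\varphi'(r')/M$. The substitution $y=\varphi(r')-\varphi(r)$ is injective on $\{\varphi'>0\}$, so the contribution is at most
\begin{align*}
\frac1M\int_0^\infty e^{-\lambda y}\,dy=\frac1{\lambda M}.
\end{align*}

\emph{Reflected steps.} Let $j\sigma<r<(j+1)\sigma$. A reflected step from $r'$ lands in this interval only if $j\ge1$ and
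\begin{align*}
\varphi(j\sigma)\le\varphi(r')<\varphi((j-1)\sigma),
\end{align*}
and its landing point is then uniform in the interval. From such an $r'$, an attempted direct step fails only if its trial point lies in $[0,j\sigma)$, which has probability at most $r/r'$. Hence $p(r',r)\le r\varphi'(r')/(M\sigma)$. Bounding the exponential by $1$, the contribution is at most
\begin{align*}
\frac{r}{M\sigma}\big[\varphi((j-1)\sigma)-\varphi(j\sigma)\big]_+
\le\frac rM\big[-\varphi'(r)+2L\sigma\big]_+
\le\frac{[-as]_+}M+\frac{2L\sigma|s|}M .
\end{align*}

\emph{Steep steps.} Such a step starts at a point $r'$ with $|\varphi'(r')|>B$, on the same side of the minimizer of $\varphi$ as $r$. By Lemma~\ref{lem:line}, $T\ge|\varphi'(r')|/(2L)$, so
\begin{align*}
p(r',r)\le\frac2T\le\frac{4L|\varphi'(r')|}{B^2},
\end{align*}
and the decrease is at least $B^2/(5L)$. The contribution is at most
\begin{align*}
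\frac{4L}{B^2}\int_{B^2/(5L)}^\infty e^{-\lambda y}\,dy\le e^{-\lambda B^2/(5L)} .
\end{align*}
The four bounds are nonnegative, the second is positive, and their sum is $q_v$.
\end{proof}

\subsection{The average slope toward the target}

Let $K_0\ge20$ be a sufficiently large absolute constant.

\begin{definition}
A triple $(K,D,R)$ is \emph{admissible} at $\bar x$ if
\begin{align*}
K\ge K_0\kappa,\qquad f(\bar x)-f_*\le D,\qquad 2D/m\le R^2\le8D/m .
\end{align*}
\end{definition}

In this subsection we consider a phase that starts at $\bar x$ with an admissible triple and parameters \eqref{eq:par1}. We relax \eqref{eq:par2}, allowing any $\omega\in[1,\sqrt K]$, $\alpha\ge0$, and $1\le N\le nK^2$. The initial target may be uniform on any fixed ball of radius at least $R/K$. Monotonicity, \eqref{eq:standard}, and admissibility give, for every iterate $x$,
\begin{align}
\label{eq:adm}
\norm{x-x_*}\le R,\qquad LR^2\le8\kappa D,\qquad L\sigma R\sqrt n\le\frac{8D}{K_0},\qquad\frac L{B^2}\le\frac{8\kappa n}{\omega^2D}.
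\end{align}

We re-index so that $X_k=(x_k,z_k)$ is the state after the warm-up and $k$ steered steps. Let $G$ be the event that at least $n/2$ warm-up steps are accepted, and let
\begin{align*}
\Omega=\big\{(x,z):\ D/4<f(x)-f_*\le D,\ \ \norm{z-x_*}\le5R\big\}.
\end{align*}
On $G$, let $S$ be the minimum of $N$ and the first $k$ with $X_k\notin\Omega$. Off $G$, put $S=0$. Then $S$ is a stopping time.

\begin{lemma}
\label{lem:warm}
We have $\Prob\big(G^c\text{ and }f(x_0)-f_*>D/4\big)\le1/10$. The measure $A\mapsto\Prob(x_0\in A,\,G)$ has Lebesgue density at most $(7K)^n/V_R$, where $V_R$ is the volume of a ball of radius $R$.
\end{lemma}
\begin{proof}
Let $\zeta_i$ be the product of the trial length and the unoriented direction in warm-up iteration $i$. These vectors are independent $\mathcal N(0,\sigma^2I_n/n)$, and $x_0=\bar x+\sum_i\epsilon_i\zeta_i$ for some random $\epsilon_i\in\{-1,0,1\}$.

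If the current point $x$ has error above $D/4$, convexity gives $\norm{\nabla f(x)}\ge D/(4R)$. A rejection implies $|\nabla f(x)^T\zeta_i|<L\norm{\zeta_i}^2/2$. It therefore requires $\norm{\zeta_i}^2>40\sigma^2$ or $|\nabla f(x)^T\zeta_i|<20L\sigma^2$. By Markov's inequality and the bound on a Gaussian density, its conditional probability is at most
\begin{align*}
\frac1{40}+\frac{20L\sigma\sqrt n}{\norm{\nabla f(x)}}\le\frac1{40}+\frac{640}{K_0}\le\frac1{20}.
\end{align*}
The expected number of rejections at such points is at most $n/20$, and Markov's inequality gives the first claim.

For each fixed pattern $(\epsilon_i)$ with at least $n/2$ nonzero entries, the density of $\bar x+\sum_i\epsilon_i\zeta_i$ is at most $(\pi\sigma^2)^{-n/2}$. A union bound over patterns gives the density bound $3^n(\pi\sigma^2)^{-n/2}$. The second claim follows from $V_R\le(2\pi eR^2/n)^{n/2}$ and $3\sqrt{2e}\le7$.
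\end{proof}

Define $\delta(x)=\E_v[b^2;\,b>B]$. By Lemma~\ref{lem:line}, a steered step from $x$ decreases $f$ by at least $\delta(x)/(5L)$ in expectation. The total decrease is at most $D$, so
\begin{align}
\label{eq:delta}
\E\sum_{k<S}\delta(x_k)\le5LD .
\end{align}

\begin{lemma}
\label{lem:average}
For an absolute constant $C_0$ that does not depend on $K_0$,
\begin{align*}
\E\sum_{k<S}\Big(\nabla f(x_k)^T(x_k-z_k)-\frac D8\Big)\le C_0\,nD\,\Lambda^{3/2}\Big(\omega+\frac\kappa\omega\Big).
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kernel} with
\begin{align*}
\lambda=\frac nD\Big(100+\frac{40\kappa\Lambda}{\omega^2}\Big).
\end{align*}
By \eqref{eq:adm}, $\lambda B^2/(5L)\ge\Lambda\ge1$. The chain $(X_k)$ has kernel $P=\E_vP_v$, and $\mu P\le q\mu$ with $q=\E_vq_v>0$.

\emph{The total expansion is bounded.} Since $z_0$ is independent of the warm-up, Lemma~\ref{lem:warm} gives $\Prob(X_0\in A,\,G)\le\Gamma\mu(A)$ for all Borel sets $A$, where
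\begin{align*}
\Gamma=\frac{(7K)^ne^{\lambda D}}{V_RV_{R/K}}.
\end{align*}
Also $\mu(\Omega)\le V_RV_{5R}$, so $\Gamma\mu(\Omega)\le(35K^2)^ne^{\lambda D}$.

Put $W_{-1}=W_0=1$ and $W_k=\prod_{j=1}^kq(X_j)^{-1}$. Define the measures $\nu_k(A)=\E[W_k;\,X_k\in A,\,G]$. The Markov property gives $\nu_{k+1}=q^{-1}\cdot(\nu_kP)$. By induction, $\nu_k\le\Gamma\mu$ for every $k$. Therefore
\begin{align*}
\E W_{S-1}\le1+\sum_{k<N}\nu_k(\Omega)\le1+N(35K^2)^ne^{\lambda D}.
\end{align*}
Using $1-q(X_0)\le1$, the inequality $1-q\le-\log q$, and Jensen's inequality, we obtain
\begin{align}
\label{eq:budget}
\E\sum_{k<S}\big(1-q(X_k)\big)\le1+\log\E W_{S-1}\le\lambda D+O(n\Lambda).
\end{align}

\emph{The expansion controls the slope.} Let $(x,z)\in\Omega$, so that $\norm{x-z}\le6R$. By \eqref{eq:as} and Lemma~\ref{lem:sphere},
\begin{align*}
\E_v[as]=\frac{\nabla f(x)^T(x-z)}n,\qquad\E_v|s|\le\frac{6R}{\sqrt n}.
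\end{align*}
Write $M=B\tau$ with $\tau=12R\sqrt{\Lambda/n}$. Then
\begin{align*}
\Big[\frac{bs}M-1\Big]_+\le\frac{b^2}{B^2}\one_{\{b>B\}}+\frac{s^2}{\tau^2}\one_{\{|s|>\tau\}} .
\end{align*}
Here $s^2/\tau^2\le Y/(4\Lambda)$, with $Y$ as in Lemma~\ref{lem:sphere} for $w$ parallel to $x-z$. The right side thus has mean at most $\delta(x)/B^2+2/K$. Averaging \eqref{eq:q} over $v$ and multiplying by $nM$ gives
\begin{align*}
\nabla f(x)^T(x-z)\le nM\Big(1-q(x,z)+\frac{\delta(x)}{B^2}\Big)+\frac n\lambda+18L\sigma R\sqrt n+\frac{3nM}K .
\end{align*}
The last three terms sum to at most
\begin{align*}
D\Big(\frac1{100}+\frac{144}{K_0}+36\sqrt{\Lambda/K}\Big)\le\frac D8 .
\end{align*}
Sum over $k<S$ and apply \eqref{eq:budget}, \eqref{eq:delta}, and \eqref{eq:adm}. The expectation in the lemma is at most
\begin{align*}
12\,\omega\sqrt\Lambda\,D\Big(\lambda D+O(n\Lambda)+\frac{40\kappa n}{\omega^2}\Big)=O\Big(nD\Lambda^{3/2}\Big(\omega+\frac\kappa\omega\Big)\Big),
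\end{align*}
as claimed.
\end{proof}

\subsection{Steered line search}

\begin{lemma}
\label{lem:phase}
A phase as defined in Section~\ref{sec:alg}, started with an admissible triple, ends with error at most $D/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For large $K_0$, the choices \eqref{eq:par2} satisfy $1\le\omega\le\sqrt K$ and $N\le nK^2$, so the previous subsection applies. Let $\E_k$ denote expectation given the history up to $X_k$, and suppose $k<S$. We have
\begin{align*}
\E_k[au]=-\frac{\nabla f(x_k)}n,\qquad|a-b|\le L\sigma,\qquad\E_k|u^T(z_k-x_*)|\le\frac{5R}{\sqrt n}.
\end{align*}
Since $z_{k+1}=z_k+\alpha bu$, it follows that
\begin{align*}
\E_k\norm{z_{k+1}-x_*}^2\le\norm{z_k-x_*}^2+\frac{2\alpha}n\Big(\nabla f(x_k)^T(x_*-z_k)+5L\sigma R\sqrt n\Big)+\alpha^2\big(B^2+\delta(x_k)\big).
\end{align*}
Convexity gives $\nabla f(x_k)^T(x_*-x_k)\le-D/4$, and \eqref{eq:adm} gives $5L\sigma R\sqrt n\le D/40$. The expression multiplying $2\alpha/n$ is therefore at most
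\begin{align*}
\Big(\nabla f(x_k)^T(x_k-z_k)-\frac D8\Big)-\frac D{10}.
\end{align*}
Note that $2\alpha D/(10n)\ge20R^2/N$ and $\norm{z_0-x_*}\le2R$. Summing over $k<S$ and using Lemma~\ref{lem:average} and \eqref{eq:delta},
\begin{align*}
\E\Big[\norm{z_S-x_*}^2+\frac{20R^2S}N\Big]
&\le4R^2+\alpha^2B^2N+5\alpha^2LD+2C_0\alpha D\Lambda^{3/2}\Big(\omega+\frac\kappa\omega\Big)\\
&\le R^2\Big(4+1.01+\frac{40\kappa}{10^4\omega^4}+\frac{C_0}{50}\Big(\frac\Lambda{K^{1/3}}+\frac\kappa K\Big)\Big)\le6R^2,
\end{align*}
where the last inequality holds for large $K_0$. By Markov's inequality, the event that $S=N$ or $\norm{z_S-x_*}>5R$ has probability at most $3/10$.

If the final error exceeds $D/4$, then by monotonicity so do all earlier errors. In that case either this event occurs, or $G$ fails while $f(x_0)-f_*>D/4$. By Lemma~\ref{lem:warm}, the total probability is at most $3/10+1/10$.
\end{proof}

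We now return to the indexing of Algorithm~\ref{alg:rds}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every step is monotone by construction. Let $i_*=\lceil\log_2(K_0\kappa)\rceil$, and condition on the history up to the start of a sweep of level $i_*$. Let $x$ be the current iterate and $\Delta>0$ its error. For the probe direction put $Y=na^2/\norm{\nabla f(x)}^2$. Lemma~\ref{lem:line} and \eqref{eq:standard} give
\begin{align}
\label{eq:probe}
\frac{2Y}{5\kappa}\le\frac{n\eta}\Delta\le Y\kappa,\qquad\frac Y{2\kappa^2}\le\frac{mn\rho^2}\Delta\le2Y\kappa .
\end{align}
With probability at least $1/8$ we have $Y\in[1/4,16]$. On this event, choose integers $j$ and $l$ such that $D=2^jn\eta$ lies in $[\Delta,2\Delta]$ and $R^2=4^ln\rho^2$ lies in $[2D/m,8D/m]$. By \eqref{eq:probe}, both $2^{|j|}$ and $2^{|l|}$ are at most $20\kappa\le2^{i_*}$. The sweep thus contains this phase, and by monotonicity its triple is admissible when it starts.

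By Lemma~\ref{lem:phase}, the sweep halves the error with probability at least $1/16$. It therefore multiplies the expected error by at most $31/32$. No other sweep increases the error.

Let $\theta$ be the key of the sweep that produces $x_{k+1}$. Then
\begin{align*}
k\le\sum_{i\ge1}\Big\lfloor\frac\theta{i^2N_i}\Big\rfloor N_i\le2\theta .
\end{align*}
All sweeps with smaller keys are complete after $k$ iterations. At least $k/(2i_*^2N_{i_*})-1$ of them have level $i_*$. The theorem follows because $i_*^2N_{i_*}=O(n\kappa^{2/3}\log^5(2\kappa))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:evals}]
Consider any sweep that starts within the first $k$ iterations, with initial error $\Delta$, probe variable $Y\le n$, and $K=2^i$. If $i\ge2$, it is preceded by sweeps of level $1$ with total length at least $i^2N_i-N_1\ge2^{2i/3}$. Hence $K\le2k^{3/2}$.

Put $d=\sqrt{\Delta/m}$ and $Q=2n\kappa K/\min\{Y,1\}$. By Lemma~\ref{lem:sphere}, the mean of $\log Q$ given the history before the sweep is $O(\log(2n\kappa k))$. The inequalities \eqref{eq:probe} hold at every level. They show that in every phase of the sweep, each of
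\begin{align*}
\rho/d,\quad D/\Delta,\quad R/d,\quad\sigma/d,\quad B/(Ld),\quad\alpha L,\quad N
\end{align*}
lies between $Q^{-O(1)}$ and $Q^{O(1)}$. Throughout the sweep, \eqref{eq:standard} gives $b\le a\le\sqrt2Ld$ and $\norm{x-x_*}\le\sqrt2d$. Thus $|s|\le R+\sqrt2d(2+N\alpha L)$, and $B/L\le t_*\le\sqrt2\kappa d$ in each steep step. Every bisection and every steep step therefore uses $O(\log Q)$ evaluations.

It remains to count the probes. Index the sweeps by $j=0,1,\dots$, and write $\rho_j,d_j,Q_j$ for the quantities above. For $j\ge1$, probe $j$ costs
\begin{align*}
O\big(1+|\log(\rho_j/\rho_{j-1})|\big)=O\big(\log Q_j+\log Q_{j-1}+\log(d_{j-1}/d_j)\big).
\end{align*}
Over the sweeps that start with error above $\epsilon$, the last terms telescope to at most $\frac12\log(\Delta_0/\epsilon)$. The first probe costs $O(\log Q_0+|\log(T_0/d_0)|)$. The schedule of sweeps is deterministic, so summing expectations proves the theorem.
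\end{proof}

\subsection{Limits of monotone line searches}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(m,L,\dots,L)$, and let $x_0=e_1$, so that $\Delta_0=m/2$. Write $a_j=-u_j^T\nabla f(x_j)$, $w_j=|e_1^Tv_j|$, and $p_j=v_j^THv_j\ge L(1-w_j^2)$. The first coordinate moves by at most $Z_k=\sum_{j<k}t_jw_j$ in $k$ steps.

The variable $F=w_j^2/(1-w_j^2)$ is a ratio of independent $\chi_1^2$ and $\chi^2_{n-1}$ variables. For $n\ge6$,
\begin{align*}
\E F=\frac1{n-3}\le\frac2n,\qquad\E\frac{w_j^2}{(1-w_j^2)^2}=\E[F+F^2]=\frac{n-2}{(n-3)(n-5)}\le\frac8n .
\end{align*}
Monotonicity gives $t_j\le2a_j/p_j$. It also gives $\norm{\nabla f(x_j)}^2\le Lm$, and so $\E a_j^2\le Lm/n$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E Z_k\le k\cdot\frac2L\sqrt{\frac{Lm}n}\sqrt{\frac8n}\le\frac{6k}{n\sqrt\kappa}.
\end{align*}
If $c_1>0$, step $j$ decreases $f$ by at least $c_1t_ja_j\ge c_1p_jt_j^2/2$. Hence $\sum_jp_jt_j^2\le m/c_1$, and
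\begin{align*}
\E Z_k\le\Big(\frac m{c_1}\Big)^{1/2}\Big(\sum_{j<k}\E\frac{w_j^2}{p_j}\Big)^{1/2}\le\Big(\frac{2k}{c_1n\kappa}\Big)^{1/2}.
\end{align*}
In the stated range of $k$, one of these bounds gives $\E Z_k\le1/2$. Then $\E[e_1^Tx_k]\ge1/2$, and Jensen's inequality gives $\E f(x_k)\ge m/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The rule repeats the following phase. Let $D$ be the current error and set
\begin{align*}
K=K_0\kappa,\qquad R=\sqrt{2D/m},\qquad\omega=\sqrt\kappa,\qquad\alpha=0,\qquad N=\lceil100\,C_0\,n\Lambda^{3/2}\sqrt\kappa\rceil .
\end{align*}
Use the parameters \eqref{eq:par1}, and draw $z$ uniformly from the ball of radius $R/K$ around $x_*$. For large $K_0$ we have $N\le nK^2$ and $f(z)-f_*\le LR^2/(2K^2)\le D/16$.

In the indexing of Lemma~\ref{lem:average}, convexity gives $\nabla f(x_k)^T(x_k-z)\ge3D/16$ for $k<S$. That lemma therefore yields $\E S\le32C_0n\Lambda^{3/2}\sqrt\kappa$, so $\Prob(S=N)\le0.32$. The target does not move, so the chain can leave $\Omega$ only by reaching error at most $D/4$. By Lemma~\ref{lem:warm}, the phase ends with error above $D/4$ with probability at most $0.42$. Each block of $n+N$ iterations thus multiplies the expected error by at most $5/8$.
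\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Random direction search needs order $n\kappa$ iterations with AELS and with any line search that enforces a fixed Armijo condition. A monotone, parameter-free line search that crosses the valley reduces this to $n\kappa^{2/3}$, up to logarithms, on all smooth, strongly convex objectives.

We do not know whether $2/3$ is the best exponent for monotone line searches that evaluate $f$ only on the current line. Theorems~\ref{thm:main} and~\ref{thm:lower} place that exponent in $[1/2,2/3]$, and Theorem~\ref{thm:oracle} shows that the remaining question is how quickly a good target can be learned. It is also open whether the mechanism can be made efficient in practice, or made to tolerate noisy evaluations.

\end{document}
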